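# Approximate AUC Optimization vs. Approximate Error Rate Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For many classes of scoring functions, no efficient algorithm is known to reach either the best error rate or the best area under the ROC curve (AUC). We compare the two goals through their polynomial-time approximation ratios. Our setting is distribution-free agnostic learning, with unrestricted output hypotheses and an arbitrarily small additive error.

Our main theorem holds for every class. The loss 1 − AUC can be approximated within a ratio β if and only if an efficient two-sample test detects all pairs of distributions whose optimal loss is noticeably below 1/(2β). The proof is a boosting algorithm that loses no constant factor.

We deduce that a ratio α for the error rate gives α² for the AUC loss, and that a ratio β for the AUC loss gives 2β for the error rate. Relative to an oracle, every pair with α ≥ 3 and α/2 ≤ β ≤ α² occurs as the pair of best ratios of some class. Without an oracle, the exponent 2 is optimal if learning parities with low noise is hard. For linear scoring functions, the two ratios coincide up to a shift of one in the dimension.

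## 1 Motivation

Cortes and Mohri [8] asked whether minimizing the error rate is enough to obtain a good AUC. They computed the mean and the variance of the AUC over all rankings with a given number of errors, and argued for optimizing the AUC directly and globally. Behind their calculation is a question about algorithms. If we can come close to the best error rate of a class in polynomial time, how close can we come to its best AUC, and conversely?

Several connections have been found since. Rudin and Schapire [19] explained why AdaBoost ranks about as well as RankBoost [12]. Kotłowski et al. [16] bounded the ranking regret by the regret of convex losses, both measured against the Bayes rule. Balcan et al. [3] and Ailon and Mohri [1] reduced ranking to the classification of *pairs*, which calls for a learner for a different class. Clémençon and Vayatis [7] built rankings from cost-sensitive classifiers. Long and Servedio [17] boosted the AUC, also under independent label noise, from a weak ranker that is assumed to keep succeeding.

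These results do not determine the best approximation ratios when the labels are arbitrary. Approximation is unavoidable in that setting. Exact optimization of the AUC of linear functions is NP-hard [21], and there is evidence that their error rate admits no constant ratio [9].

In the following sections, we characterize the approximation ratio of the AUC loss for every class (Theorem 1). It is determined by the point at which algorithms stop doing better than chance. For example, suppose that an efficient algorithm reaches an AUC of 0.51 whenever the class contains a function with AUC at least 0.9. Then another efficient algorithm reaches, on *every* distribution, a loss of at most five times the optimum plus ε.

We use this characterization to relate the two ratios (Section 4) and to show that the relation is tight (Section 5). Table 1 summarizes the results.

| Class | Error ratio α and AUC ratio β |
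|---|---|
| Any class | α gives β = α², and β gives α = 2β |
| Linear scorers | equal, up to one extra dimension |
| Priority lists on $d$ features | $\beta=O(d^{1/3+c})$ for every $c>0$ |
| Differences of subspace indicators | $\alpha=O(d)$, but no $\beta=d^{2-c}$ if low-noise parities are hard |
| Classes relative to an oracle | every $\beta\in[\alpha/2,\alpha^2]$ occurs, for each α ≥ 3 |

Table 1: Polynomial-time ratios in the distribution-free model with unrestricted output.

The counterpart of Theorem 1 for the error rate is essentially known. It combines Feldman's agnostic boosting [10], which is related to Holenstein's hard-core lemma [13], with the equivalence of learning and refutation [20, 15]. Our algorithm splits and merges cells as in [18, 17], and balances the labels within cells as in [5]. The new ingredient is Lemma 3, which accounts for the pairs of examples lying in *different* cells without any loss in the ratio.

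## 2 Definitions and properties of the two losses

Examples are bit strings of length polynomial in a size parameter $d$. A *class* is a sequence $F=(F_d)$ of nonempty sets of real-valued *scorers*. The classifiers of $F$ are the thresholds $1_{f>t}$ with $f\in F_d$ and $t\in\mathbb R$. They include the two constant classifiers.

Let $P=(P_+,P_-)$ be the distributions of the positive and the negative examples. For independent $x\sim P_+$ and $x'\sim P_-$, the *AUC loss* of a scorer is

$$L(f;P)=1-\mathrm{AUC}=\Pr[f(x)<f(x')]+\tfrac12\Pr[f(x)=f(x')].$$

When the proportion of positive examples is π, the error rate of a classifier $h$ is

$$R_\pi(h;P)=\pi P_+(h=0)+(1-\pi)P_-(h=1).$$

We write $R=R_{1/2}$. The minima over the class are denoted by $L^*(P)$, $R^*_\pi(P)$ and $R^*(P)$.

An *efficient* algorithm is randomized, receives an accuracy ε, may sample from $P_+$ and $P_-$, and always runs in time polynomial in $d$ and $1/\varepsilon$. A *ratio* is a polynomially bounded function of $d$ that is at least 1.

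**Definition 1** *The AUC loss of $F$ admits the ratio β if an efficient algorithm outputs, for every $P$ and with probability at least 9/10, a circuit $g$ such that*

$$L(g;P)\le\beta L^*(P)+\varepsilon .$$

*The error rate admits the ratio α if an efficient algorithm, given any π, similarly outputs a classifier $h$ with $R_\pi(h;P)\le\alpha R^*_\pi(P)+\varepsilon$.*

The outputs need not belong to the class.

**Definition 2** *Let $\Lambda\in\{L,R\}$. A Λ-test at level θ is an efficient algorithm that rejects with probability at most 1/3 whenever $P_+=P_-$, and with probability at least 2/3 whenever $\Lambda^*(P)\le\theta-\varepsilon$.*

The first lemma is the elementary worst-case version of the comparison made in [8].

**Lemma 1** *Let $\eta=\min_tR(1_{f>t};P)$. Then $2\eta^2\le L(f;P)\le2\eta$.*

*Proof.* Plot the false negative rate $v$ against the false positive rate $u$, joining consecutive thresholds by segments. The area under this curve is $L(f;P)$. The inequality $u+v\ge2\eta$ holds at the vertices, hence along the whole curve. Thus the area is at least $(2\eta)^2/2$.

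For the upper bound, a pair is correctly ordered whenever the best threshold classifies both of its members correctly. □

The second lemma is the usual hybrid argument [20, 15]. The *advantage* of a classifier $h$ on a pair $Q$ is $Q_+(h=1)-Q_-(h=1)$.

**Lemma 2** *Suppose that a Λ-test at level θ uses $k$ examples from each distribution, and let $\gamma=1/(6k)$. There is an efficient procedure that outputs a classifier described by $\mathrm{poly}(d,1/\varepsilon)$ bits. If $\Lambda^*(Q)\le\theta-\varepsilon$, this classifier has advantage at least γ on $Q$ with probability at least γ.*

*Proof.* Choose $i$ uniformly in $\{1,\dots,k\}$. In the first sample of the test, draw the entries before position $i$ from $Q_+$ and those after it from $Q_-$. Draw the second sample from $Q_-$, and fix the random bits of the test. Let $h(x)=1$ if the test rejects when $x$ is placed at position $i$.

The expected advantage telescopes to $1/k$ times the difference between the rejection probabilities on $(Q_+,Q_-)$ and on $(Q_-,Q_-)$. It is therefore at least $2\gamma$. Since an advantage is at most 1, the claim follows. □

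## 3 The Approximation Ratio of the AUC

Consider a partition of the examples into cells. Let $p_i$ and $q_i$ be the masses of cell $i$ under $P_+$ and $P_-$, and let $P^i_\pm$ be the conditional distributions. Cells with $p_i=q_i=0$ are ignored. A scorer $g$ *sorts* the partition if its value on cell $i$ is a strictly increasing function of $p_i/(p_i+q_i)$.

A vector $w$ is *admissible* if $0\le w_i\le\sqrt{p_iq_i}$ for all $i$. When $|w|=\sum_iw_i$ is positive, it defines the pair

$$Q^w_\pm=\sum_i\frac{w_i}{|w|}P^i_\pm .$$

Under $Q^w$, the cell of an example carries no information about its label. The next lemma shows that $P_+\times P_-$ contains a mixture of such pairs whose total weight is exactly twice the loss of $g$.

**Lemma 3** *Let $g$ sort the partition. For $t>0$, define $w_i(t)=\sqrt t\,q_i\,1_{p_i\ge tq_i}$. Then $w(t)$ is admissible, $|w(t)|\le\min(\sqrt t,1/\sqrt t)$, and*

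$$2L(g;P)=\int_0^\infty|w(t)|^2\,\frac{dt}t. \tag{1}$$

*Moreover, every scorer $f$ satisfies*

$$L(f;P)\ge\int_0^\infty|w(t)|^2\,L\big(f;Q^{w(t)}\big)\,\frac{dt}t, \tag{2}$$

*where the integrand is zero when $w(t)=0$.*

*Proof.* If $p_i\ge tq_i$, then $\sqrt t\,q_i\le\sqrt{p_iq_i}\le p_i/\sqrt t$. This gives admissibility and, since $\sum_ip_i=\sum_iq_i=1$, the bound on $|w(t)|$. For any two cells with $q_iq_j>0$,

$$\int_0^\infty w_i(t)w_j(t)\,\frac{dt}t=q_iq_j\min\Big(\frac{p_i}{q_i},\frac{p_j}{q_j}\Big)=\min(p_iq_j,\,p_jq_i). \tag{3}$$

If $q_iq_j=0$, the first and last expressions both vanish.

Because $g$ sorts the partition, two distinct cells together contribute $\min(p_iq_j,p_jq_i)$ to its loss. A single cell contributes $p_iq_i/2$. Summing Eq. (3) over all ordered pairs $(i,j)$ gives Eq. (1).

Let $L_{ij}=L(f;(P^i_+,P^j_-))$, with $L_{ij}=0$ if $p_iq_j=0$. Since $L_{ij}\ge0$,

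$$L(f;P)=\sum_{i,j}p_iq_jL_{ij}\ge\sum_{i,j}\min(p_iq_j,p_jq_i)L_{ij}=\int_0^\infty\sum_{i,j}w_i(t)w_j(t)L_{ij}\,\frac{dt}t .$$

The last sum equals $|w(t)|^2L(f;Q^{w(t)})$. □

It thus suffices to find a partition on whose pairs $Q^{w(t)}$ every scorer of the class has a large loss. We do this on a sample. A *rule* is a polynomial-time procedure that assigns a list of admissible vectors to each partition.¹

**Lemma 4** *Fix a Λ-test at level θ and a rule. Let $P_+$ and $P_-$ be the empirical distributions of two given samples of size $m$. In time $\mathrm{poly}(d,m,1/\varepsilon)$, one can compute a partition and a scorer $g$ that sorts it, such that:*

1. *with probability at least 0.99, every vector $w$ in the list of this partition with $|w|\ge\varepsilon$ satisfies $\Lambda^*(Q^w)>\theta-\varepsilon$;*
2. *$g$ belongs to a family of $2^{\mathrm{poly}(d,1/\varepsilon)}$ scorers that depends neither on the samples nor on $m$.*

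*The same holds for two tests at once, each with its own rule.*

*Proof.* Take γ from Lemma 2, using the smaller value if there are two tests. Divide $[0,1]$ into $K=\lceil64/(\gamma^4\varepsilon^2)\rceil$ intervals of equal length. Start with one cell and repeat the following round.

* **Search.** For each listed $w$ with $|w|\ge\varepsilon$, run the procedure of Lemma 2 repeatedly on $Q^w$. Compute each advantage exactly on the samples. If no classifier has advantage at least γ, stop.
* **Split.** Otherwise, take one such classifier $h$ and split every cell according to its value.
* **Merge.** Unite the pieces whose values of $p/(p+q)$ lie in the same interval, and give them the number of that interval as their score. Pieces of mass zero receive the score 1.

The value of $p/(p+q)$ for a merged cell is a weighted average of those of its pieces. It stays in the same interval, so the scores sort the partition.

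To bound the number of rounds, consider $B=\sum_i\sqrt{p_iq_i}$, which is initially 1. Let $a_i=P_+^i(h=1)$ and $b_i=P_-^i(h=1)$. Splitting multiplies each nonzero term of $B$ by

$$\sqrt{a_ib_i}+\sqrt{(1-a_i)(1-b_i)}\le\sqrt{1-(a_i-b_i)^2}\le1-\tfrac12(a_i-b_i)^2 .$$

By admissibility and Jensen's inequality, $B$ decreases by at least

$$\tfrac12\sum_iw_i(a_i-b_i)^2\ge\tfrac12|w|\gamma^2\ge\tfrac12\varepsilon\gamma^2 .$$

For the merging step, write $\sqrt{pq}=(p+q)\psi(p/(p+q))$, where $\psi(z)=\sqrt{z(1-z)}$. We have $|\psi(z)-\psi(z')|\le\sqrt{|z-z'|}$, and the masses $p+q$ sum to 2. Merging therefore increases $B$ by at most $2/\sqrt K\le\varepsilon\gamma^2/4$. It follows that at most $4/(\varepsilon\gamma^2)$ rounds are completed.

There are polynomially many searches in all. By Lemma 2, polynomially many repetitions ensure that, with probability 0.99, every search on a pair with $\Lambda^*(Q^w)\le\theta-\varepsilon$ succeeds. This gives the first claim.

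The final scorer is described by one classifier and one map $\{1,\dots,K\}\times\{0,1\}\to\{1,\dots,K\}$ for each round. This gives the second. □

**Theorem 1** *Let $F$ be any class, and let α and β be ratios.*

*(a) The AUC loss admits the ratio β if and only if there is an $L$-test at level $1/(2\beta)$.*

*(b) The error rate admits the ratio α if and only if there is an $R$-test at level $1/(2\alpha)$.*

*Proof.* Suppose that the AUC loss admits the ratio β. As in [6], run the learner with accuracy $\varepsilon/2$, then estimate the loss of its output on fresh examples. If $P_+=P_-$, this loss is exactly $1/2$. If $L^*(P)\le1/(2\beta)-\varepsilon$, it is at most $1/2-\varepsilon/2$ with probability 9/10. Rejecting when the estimate is below $1/2-\varepsilon/4$ gives the test. The same argument with $\pi=1/2$ applies to the error rate.

Conversely, suppose that an $L$-test at level $\theta=1/(2\beta)$ is given. We may assume $\varepsilon<\theta$. Draw $m$ examples from each distribution, and let $\hat P$ be the empirical pair. Apply Lemma 4 to $\hat P$ with the rule that lists $w(p_i/q_i)$ for each cell with $p_iq_i>0$.

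Every nonzero $w(t)$ is a listed vector multiplied by a factor of at most 1. To see this, increase $t$ to the smallest value $p_i/q_i$ that is at least $t$. Hence $L^*(Q^{w(t)})>\theta-\varepsilon$ whenever $|w(t)|\ge\varepsilon$. The other values of $t$ contribute to Eq. (1) at most

$$\varepsilon\int_0^\infty\min(\sqrt t,1/\sqrt t)\,\frac{dt}t=4\varepsilon .$$

A scorer that sorts a partition has loss at most $1/2$. By Lemma 3, every $f\in F_d$ therefore satisfies

$$L(f;\hat P)\ge(\theta-\varepsilon)\big(2L(g;\hat P)-4\varepsilon\big)\ge\frac{L(g;\hat P)}\beta-3\varepsilon. \tag{4}$$

By Hoeffding's inequality for two-sample U-statistics, the empirical loss of a fixed scorer is within ε of its true loss, except with probability $2e^{-2m\varepsilon^2}$. Take a union bound over the family of Lemma 4 and one optimal $f\in F_d$. For some $m=\mathrm{poly}(d,1/\varepsilon)$, Eq. (4) then gives

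$$L(g;P)\le\beta L^*(P)+5\beta\varepsilon$$

with probability at least 9/10. Since β is polynomially bounded, rescaling ε proves (a).

For (b), use the rule that lists the single admissible vector $w_i=\min(\pi p_i,(1-\pi)q_i)$. Labeling each cell by its weighted majority is a threshold of $g$, and its empirical error is $|w|\le1/2$. If $|w|\ge\varepsilon$, every classifier $h$ of the class satisfies

$$R_\pi(h;\hat P)\ge2|w|\,R(h;Q^w)\ge2|w|\Big(\frac1{2\alpha}-\varepsilon\Big)\ge\frac{|w|}\alpha-\varepsilon .$$

In either case $|w|\le\alpha R_\pi(h;\hat P)+\alpha\varepsilon$. The same union bound, applied to thresholds, completes the proof. □

**Corollary 1** *Fix $\theta\in(0,1/2]$. Suppose that an efficient algorithm reaches an AUC of at least $1/2+1/\mathrm{poly}(d)$, with probability 9/10, on every $P$ with $L^*(P)\le\theta$. Then the AUC loss admits the ratio $1/(2\theta)$.*

*Proof.* Estimating the AUC of the output on fresh examples gives an $L$-test at level θ. □

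In particular, a distribution-free guarantee such as $C\sqrt{L^*}+\varepsilon$, with $C$ constant, can always be improved to $O(L^*)+\varepsilon$.

**Corollary 2** *Suppose that the AUC loss admits the ratio β and the error rate admits the ratio α. Then an efficient algorithm finds, with probability 9/10, one scorer that has AUC loss at most $\beta L^*+\varepsilon$ and that has, for every π, a threshold with error at most $\alpha R^*_\pi+\varepsilon$.*

*Proof.* Use both tests in Lemma 4, listing the vectors of part (b) for all π in a fine grid. The other values of π are covered because $R_\pi$ is 1-Lipschitz in π. □

The distinction made in [8] between local and global optimization appears in this proof. A tree grown by local AUC splits [11] examines one cell at a time, whereas the pairs $Q^{w(t)}$ mix many cells. The following example shows that conditions on single cells cannot certify the ratio of Theorem 1.

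Take $M$ cells, each of mass $1/M$ under both distributions. In cell $i$, let $f$ give the score $i$ to a fraction $2^{i-M}$ of the positive examples and to a fraction $2^{-i}$ of the negative ones. The remaining positive and negative examples receive $M+1$ and $0$, respectively. Inside every cell, $f$ has loss $\theta=2^{-M-1}$, so a test at level θ need not detect anything there. Yet its overall loss is

$$\frac1{M^2}\Big(M\theta+\sum_{i<j}2^{i-j-M}\Big)\le\frac{3\theta}M,$$

while every ordering of the cells has loss $1/2$. The resulting ratio exceeds $1/(2\theta)$ by a factor of order $\log(1/\theta)$.

## 4 The Relation between the Two Ratios

**Theorem 2** *For every class, if the error rate admits the ratio α, then the AUC loss admits the ratio α². If the AUC loss admits the ratio β, then the error rate admits the ratio 2β.*

*Proof.* Let $\theta=1/(2\alpha)$. By Lemma 1, $L^*\le2\theta^2-\varepsilon$ implies $R^*\le\sqrt{\theta^2-\varepsilon/2}\le\theta-\varepsilon/2$. An $R$-test at level θ thus gives an $L$-test at level $2\theta^2=1/(2\alpha^2)$.

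Similarly, $R^*\le1/(4\beta)-\varepsilon$ implies $L^*\le1/(2\beta)-2\varepsilon$. An $L$-test at level $1/(2\beta)$ is thus an $R$-test at level $1/(4\beta)$. Theorem 1 gives both claims. □

More can be said for particular classes. By Theorem 1, it is enough to transform the samples in a way that maps equal distributions to equal distributions. No hypothesis has to be translated back.

We first consider the linear scorers $x\mapsto\langle v,x\rangle$, $v\in\mathbb R^d$, whose classifiers are the affine halfspaces. The examples are integer vectors with entries bounded by $2^b$ in absolute value. Running times may be polynomial in $b$, while ratios depend only on the dimension.

**Proposition 1** *For linear scorers, a ratio for the error rate in dimension $d$ is also a ratio for the AUC loss in dimension $d$. A ratio for the AUC loss in dimension $d+1$ is also a ratio for the error rate in dimension $d$.*

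*Proof.* The first claim uses the familiar passage to pairs [3, 1]. For independent $x\sim P_+$ and $x'\sim P_-$, let $Q_+$ be the law of $x-x'$ and $Q_-$ that of $x'-x$. These are equal if $P_+=P_-$. The classifier $1_{\langle v,z\rangle>0}$ has error $R$ on $Q$ equal to the AUC loss of $v$ on $P$. Running the $R$-test on $Q$ is therefore an $L$-test at the same level.

For the second claim, let $h$ be a halfspace attaining $R^*(P)$. Since the domain is finite, there is an affine function $u$ that is at least 1 where $h=1$ and at most $-1$ where $h=0$. Applying Cramer's rule to a basic solution of these inequalities, we may assume that

$$1\le|u(x)|<D:=(d+2)!\,2^{b(d+2)}$$

on the whole domain.

Replace each example $x$ by $D^J(x,1)$, where $J$ is drawn independently and uniformly from $\{1,\dots,M\}$ and $M=\lceil2/\varepsilon\rceil$. The new examples have polynomial length, and equal distributions remain equal. Some linear scorer gives the new example the score $D^Ju(x)$.

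Consider a positive example $x$ and a negative example $x'$, with exponents $J$ and $J'$. If $J>J'$, they are correctly ordered exactly when $h(x)=1$. If $J<J'$, they are correctly ordered exactly when $h(x')=0$. The AUC loss is thus at most $R^*(P)+1/M$. Running the $L$-test on the new examples with accuracy $\varepsilon/2$ gives an $R$-test at the same level. □

For example, Daniely [9] showed that the error rate of halfspaces admits no constant ratio, assuming that random XOR formulas are hard to refute in the sense specified there. Under that assumption, the AUC loss of linear scorers admits none either, even with unrestricted output.

Our second example is the class of *priority lists*, $f(x)=\max_iv_ix_i$ with $x\in\{0,1\}^d$ and $v_i\ge0$. Such a scorer ranks a document by the most important keyword it contains. Its nonconstant classifiers are disjunctions. Awasthi, Blum and Sheffet [2] proved that the error rate of disjunctions admits the ratio $O(d^{1/3+c})$ for every constant $c>0$. Theorem 2 would square this ratio, but Theorem 1 lets us do better.

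**Proposition 2** *If the error rate of priority lists admits an integer ratio α computable in polynomial time, then their AUC loss admits the ratio $8\alpha\lceil\log_24\alpha\rceil$. In particular, it admits the ratio $O(d^{1/3+c})$ for every $c>0$.*

*Proof.* Let $k=\lceil\log_24\alpha\rceil$, and suppose that $L(f;P)\le1/(16\alpha k)$. Let $s$ be the largest value with $P_+(f\ge s)\ge1/2$, and set $h=1_{f\ge s}$. Since $P_+(f\le s)\ge1/2$, we have $L(f;P)\ge P_-(h=1)/4$.

Let $Q_\pm$ be the law of the coordinatewise OR of $k$ independent examples from $P_\pm$. Because $h(x\vee y)=h(x)\vee h(y)$,

$$R(h;Q)\le\tfrac12\big(2^{-k}+4kL(f;P)\big)\le\frac1{4\alpha}.$$

Running the $R$-test on $Q$ with accuracy $1/(4\alpha)$ is therefore an $L$-test at level $1/(16\alpha k)$. Theorem 1 gives the stated ratio. □

## 5 Tightness of the Relation

We first show that the square in Theorem 2 is needed for an explicit class. We use the following low-noise form of the assumption that learning parities with noise is hard [4].

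> **LPN(ν).** Let $s$ be uniform in $\mathbb F_2^d$. Consider independent samples $(a,\langle s,a\rangle+e)$, where $a$ is uniform and $e$ is Bernoulli with parameter $d^{\nu-1}$. No polynomial-time algorithm distinguishes them from uniform samples with inverse-polynomial advantage.

Let $r=\lceil3\log_2d\rceil$. For an $r\times d$ binary matrix $S$, let $V_S=\{(a,Sa):a\in\mathbb F_2^d\}$. Consider the class of the scorers $f_{S,T}=1_{V_S}-1_{V_T}$ on $\mathbb F_2^{d+r}$.

**Proposition 3** *The error rate of this class admits a ratio $O(d)$. If LPN(ν) holds for some $\nu\in(0,1/3)$, its AUC loss does not admit the ratio $d^{2-3\nu}$.*

*Proof.* For the first claim, we use a sample small enough to be free of errors, as in [14]. Draw $k=Cd$ examples from each distribution. Let $A$ be the span of the positive examples, and let $B$ be the span of the negative examples that lie in $A$. Reject if $A\setminus B$ contains all the positive examples, or if the same holds after exchanging the two samples.

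By construction, $A\setminus B$ contains no negative example. Differences of two subspaces have VC dimension $O(d)$. For a large constant $C$, uniform convergence therefore bounds the rejection probability by 1/3 when $P_+=P_-$.

If $R^*(P)\le1/(6k)$, an optimal classifier labels all $2k$ examples correctly with probability at least 2/3. Either its positive region is $V_S\setminus V_T$, or its negative region is $V_T\setminus V_S$. In the first case $A\subseteq V_S$ and $B\subseteq V_T$, so the test rejects. The second case is symmetric. Theorem 1 gives the ratio $3k$.

For the second claim, choose $S$ and $T$ uniformly. Let $P_+$ be the law of $(a,Sa+e)$ and $P_-$ that of $(a,Ta+e)$, where $e$ has independent Bernoulli entries with parameter $d^{\nu-1}$. The expectation of $P_+(V_T)+P_-(V_S)$ is at most $2(2^{-r}+2^{-d})$. This sum is thus at most $d^{-2}$ with probability $1-o(1)$.

If $x\notin V_T$ and $x'\notin V_S$, then $f_{S,T}(x)\ge0\ge f_{S,T}(x')$, with a tie only when both noise vectors are nonzero. For large $d$, it follows that

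$$L(f_{S,T};P)\le d^{-2}+\tfrac12(rd^{\nu-1})^2\le\tfrac14d^{3\nu-2}.$$

By Theorem 1, the ratio $d^{2-3\nu}$ would give a polynomial-time test that rejects this pair with probability at least $2/3-o(1)$. The same test rejects two uniform distributions with probability at most 1/3. Replacing the $2r$ noisy parities by uniform bits, one at a time, contradicts LPN(ν). □

To obtain the exact constants, we give all algorithms and circuits access to an oracle. The proofs of Theorems 1 and 2 are unchanged in that setting.

Fix two probability vectors $p$ and $q$ on the scores $\{1,2,3\}$, such that $\mu=(p+q)/2$ has positive entries. Let $I$ be the segment joining $p$ and $q$. Let $\mathcal S$ be the set of the pairs

$$\big((1-s)A+su,\ (1-s)A+sv\big), \tag{5}$$

where $s\in[0,1]$, $u,v\in I$, and $A$ is any probability vector. Let $\theta_L$ be the minimum over $\mathcal S$ of the AUC loss of the identity scorer. Let $\theta_R$ be the minimum over $\mathcal S$ of the error $R$ of its best threshold. Both are at most $1/2$.

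**Lemma 5** *There are an oracle and a class, computable in polynomial time with that oracle, such that for each $\Lambda\in\{L,R\}$ a Λ-test exists at level $\theta_\Lambda$ and at no larger constant level.*

*Proof.* For each $d\ge2$, independently, choose a uniform key in $\{0,1\}^d$ and a function $\phi:\{0,1\}^d\to\{1,2,3\}$. Three fixed strings $z_j$ have $\phi(z_j)=j$. All other values of φ are independent with law μ. The oracle answers two kinds of queries.

* Given a candidate key and a string $x$, it returns $\phi(x)$ if the key is correct, and 1 otherwise.
* Given a list of $k\ge d$ distinct strings, it returns the key if the empirical distribution of their scores is at $\ell_1$ distance more than $k^{-1/4}$ from $I$. Otherwise it refuses.

The class has one scorer for each candidate key, defined by the first kind of query. It thus consists of φ and a constant. We write $\phi P_\pm$ for the distributions of the scores.

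*Existence of the tests.* Let $\zeta=\varepsilon/10$ and $k=\max(d,\lceil C\zeta^{-4}\rceil)$, with $C$ a large constant. With polynomially many examples, each sampling step below succeeds with probability at least 0.99.

1. Collect a set $B$ of sampled strings that contains every string of mass at least $\zeta/(100k^2)$ under $P_+$ or $P_-$.
2. Estimate $\Delta=\sum_{x\in B}|P_+(x)-P_-(x)|$ within ζ. Reject if the estimate exceeds ζ.
3. From each distribution, try to obtain $k$ examples outside $B$, using $O(k/\zeta)$ draws. Submit each list to the oracle if its strings are distinct.
4. If the key is returned, estimate $\|\phi P_+-\phi P_-\|_1$ within ζ, and reject if the estimate exceeds ζ. In all remaining cases, accept.

If $P_+=P_-$, accurate estimates never cause a rejection.

Now suppose that $\Lambda^*(P)\le\theta_\Lambda-\varepsilon$. Both losses are 1-Lipschitz in each score distribution, so $\|\phi P_+-\phi P_-\|_1\ge\varepsilon$. The test therefore rejects if it obtains the key. It also rejects if $\Delta>2\zeta$.

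Let $u_\pm$ be the score distribution of $P_\pm$ conditioned on the complement $B^c$. Suppose that, for one of the signs, $P_\pm(B^c)\ge\zeta$ and $u_\pm$ is at distance more than $2\zeta$ from $I$. The corresponding list then consists of distinct strings, with score frequencies within ζ of $u_\pm$, and the key is returned.

It remains to exclude the case where $\Delta\le2\zeta$ and neither sign has this property. Let $s=P_+(B^c)$, and let $(1-s)A$ be the image under φ of the restriction of $P_+$ to $B$. Let $u$ and $v$ be the points of $I$ nearest to $u_+$ and $u_-$, chosen arbitrarily if these are undefined. The two members of Eq. (5) are within $2\zeta$ of $\phi P_+$ and within $6\zeta$ of $\phi P_-$, respectively. Hence $\Lambda^*(P)\ge\theta_\Lambda-8\zeta$, a contradiction.

*Absence of better tests.* Take $A,s,u,v$ attaining $\theta_\Lambda$. Define $P_+$ as follows. With probability $1-s$, draw $j\sim A$ and output $z_j$. Otherwise, draw $j\sim u$ and output a uniform element of $\phi^{-1}(j)$. Define $P_-$ in the same way with $v$. Then $\Lambda^*(P)=\theta_\Lambda$.

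Fix an efficient algorithm, a rational ε, and the oracle at all sizes other than $d$. We compare the experiment with a *planted* one. There, the examples of the second kind are uniform strings, their scores are drawn independently from $u$ or $v$, and the rest of φ is drawn as before.

Except with exponentially small probability, these strings are distinct and differ from the $z_j$, and $|\phi^{-1}(j)|=\mu_j2^d(1\pm2^{-d/3})$ for each $j$. On that event, the likelihood ratio of the two experiments is a product of polynomially many factors $1\pm O(2^{-d/3})$. Their total variation distance is thus $o(1)$.

Run the planted experiment with a dummy oracle at size $d$, which treats every key as wrong and refuses every list. The queries are then independent of the key and of the scores. In a list of length $k$, all but at most three scores are independent, each with law $u$, $v$ or μ. The average of these laws lies in $I$.

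By Hoeffding's inequality, the true oracle would accept the list with probability $e^{-\Omega(\sqrt k)}$, where $k\ge d$. A guessed key is correct with probability $2^{-d}$. The true and dummy runs therefore agree with probability $1-o(1)$.

The dummy run does not depend on $u$ or $v$. Let $G$ be the rejection probability on $(P_+,P_-)$ minus that on $(P_+,P_+)$, viewed as a function of the oracle at size $d$. We have shown that $\mathbb EG=o(1)$. Since $G\ge-1$, we get $\Pr[G\ge1/3]\le0.8$ for large $d$, whatever the oracle is at other sizes.

A test at a constant level above $\theta_\Lambda$ must have $G\ge1/3$ for all $d$, once ε is small enough. Choose an infinite sequence of sizes that grows too fast for a run at one size to query the next. Conditioning successively along it shows that this event has probability zero. There are countably many algorithms and rational values of ε, so almost every oracle has the required properties. □

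**Theorem 3** *Let α and β be real numbers such that either $\alpha\ge3$ and $\alpha/2\le\beta\le\alpha^2$, or $\alpha>1$ and $\beta=\alpha^2$. Relative to some oracle, there is a class whose least constant ratio is exactly α for the error rate and exactly β for the AUC loss.*

*Proof.* Let $\kappa=1-1/\alpha$. For $\lambda\in[0,1]$, apply Lemma 5 with

$$p=(0,\ 1-\lambda\kappa,\ \lambda\kappa),\qquad q=\big(\kappa,\ \lambda(1-\kappa),\ (1-\lambda)(1-\kappa)\big).$$

By Theorem 1, the least ratios are $1/(2\theta_R)$ and $1/(2\theta_L)$.

On $(p,q)$, the two nonconstant thresholds have advantages κ and $\lambda+\kappa-1$. The second is at most κ in absolute value when $\alpha\ge2$ or $\lambda=1$. In Eq. (5), we have $u-v=c(p-q)$ with $|c|\le1$, so the advantages are multiplied by $sc$. Thus $\theta_R=(1-\kappa)/2=1/(2\alpha)$.

For $\lambda=1$, the pair $(p,q)$ has AUC loss $(1-\kappa)^2/2=1/(2\alpha^2)$. By Lemma 1, no pair of $\mathcal S$ has a smaller loss. This gives $\beta=\alpha^2$.

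Now let $\lambda=0$ and $\alpha\ge3$, so that $\kappa\ge2/3$. The quantity $\omega=1-2L$ extends to an antisymmetric bilinear form in the two score distributions. We have $\omega(p,q)=2\kappa-1$. When $A$ is the point mass at 1, 2 or 3, the value of $\omega(p-q,A)$ is κ, $2\kappa-1$ or $\kappa-1$, respectively. On the pair of Eq. (5),

$$1-2L=c\,\big[s(1-s)\,\omega(p-q,A)+s^2(2\kappa-1)\big].$$

The bracket is at most $\kappa s-(1-\kappa)s^2$, which increases on $[0,1]$ to the value $2\kappa-1$. It is at least $-(1-\kappa)/4\ge-(2\kappa-1)$. Hence $\theta_L=1-\kappa=1/\alpha$, attained by $(p,q)$. This gives $\beta=\alpha/2$.

Finally, $\theta_L$ is continuous in λ, being the minimum of a continuous function over a fixed compact set of parameters. All intermediate values of β therefore occur. □

Thus, for α ≥ 3, no argument that remains valid relative to oracles can narrow the interval given by Theorem 2.

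## 6 Conclusion

We characterized the polynomial-time approximation ratio of the AUC loss for every class, in the distribution-free model with unrestricted output. Approximate error rate minimization always yields approximate AUC optimization, and one scorer can achieve both guarantees. The ratio is preserved for linear scorers and can be squared in general. We proved that the square is necessary exactly relative to an oracle, and in its exponent under the hardness of low-noise parities.

Three questions remain. We have not determined the smallest possible AUC ratio when 1 < α < 3. We do not know whether the exact constants of Theorem 3 can be obtained from a standard cryptographic assumption. Finally, our scorers are branching programs of large polynomial size, and it would be useful to know whether a weighted vote such as that of RankBoost can achieve the same ratio.

## Footnotes

¹ The algorithm uses only $w/|w|$ and $|w|^2$, which are rational for our rules. We ignore the exponentially small error made in sampling a rational distribution with fair coins.
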